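\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Single-Induction Proof of the Projected Dynamic Programming Error Bound for Sequential Quantum State Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The optimal value of a sequential quantum state discrimination problem can be approximated by dynamic programming over a finite belief grid and a finite measurement library. Jeong, Ji, Jang and Jeong bounded the total error of this approximation by means of three backward inductions and an intermediate value function. We obtain their bound, under the same hypotheses, from one short induction. The induction compares the exact value at one belief with the computed value at another, so no value function has to be proved Lipschitz beforehand. It treats grid beliefs and arbitrary beliefs together, and it allows smaller constants. Applied to unnormalized beliefs, the same argument gives an explicit bound that is at most quadratic in the horizon and needs no regularity of the Bayesian update. We illustrate this last bound on the trine ensemble.
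\end{abstract}

\tableofcontents

\section{Introduction}

Quantum state discrimination (QSD) asks which member of a known finite ensemble has been prepared \cite{Helstrom}. In the sequential version, an agent measures one copy at a time, pays for each measurement, and chooses when to stop and guess. Jeong, Ji, Jang and Jeong \cite{JJJJ} model this task as a partially observable Markov decision process (POMDP). They solve it approximately, using a measurement library of covering radius $\delta_A$ and a belief grid of projection radius $\delta_B$. Their main result \cite[Theorem~5.17]{JJJJ} compares the exact value $V_t^\ast$ with the computed value $\hat V_t^h$ on the grid $B$:
\[
\sup_{b\in B}|V_t^\ast(b)-\hat V_t^h(b)|
\le
\delta_A\sum_{s=t}^{H-1}K_s+\delta_B\sum_{s=t+1}^{H}L_s^h .
\]
Here $H$ is the horizon, and $K_s$ and $L_s^h$ measure sensitivity to the action and to the belief.

The proof in \cite{JJJJ} passes through a third value function $V_t^h$, in which only the measurements are discretized. One induction compares $V_t^\ast$ with $V_t^h$, a second shows that $V_t^h$ is Lipschitz, and a third compares $V_t^h$ with $\hat V_t^h$.

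Our main observation is that a stronger statement is easier to prove. We bound
\[
|V_t^\ast(b)-\hat V_t^h(b')|
\]
for two \emph{different} beliefs $b$ and $b'$. A projection then only moves $b'$ by at most $\delta_B$, and the induction hypothesis already accounts for such a move. The bound of \cite{JJJJ}, with the constants given there, follows from one induction whose step is a three-term identity. It needs no intermediate value function and no preliminary lemma. The same identity also covers the version in which the $L_s^h$ are arbitrary Lipschitz constants of $V_s^h$.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:positioning} relates the argument to earlier work. Section~\ref{sec:main} contains the whole proof of the main theorem. Sections~\ref{sec:explicit} and~\ref{sec:trine} are supplementary: they adapt the argument to measurements with an irregular Bayesian update and treat an example. Section~\ref{sec:conclusion} summarizes.

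\section{Model Formulation and Projected Dynamic Programming}
\label{sec:model}

This section records the two recursions to be compared. The model is that of \cite{JJJJ}, in slightly shorter notation.

\subsection{Belief dynamics and the exact recursion}

Let $\rho_1,\dots,\rho_M$ be the candidate states, and let $\Delta_M$ be the simplex of probability vectors on $\{1,\dots,M\}$. Measurements are indexed by a metric space $(\Theta,d_\Theta)$. Each $\theta\in\Theta$ specifies a POVM $\{E_o(\theta)\}_{o\in O}$ on a finite outcome set $O$. The likelihoods $\ell_i(\theta,o)=\mathrm{Tr}(E_o(\theta)\rho_i)$ are nonnegative and sum to $1$ over $o$. At a belief $b\in\Delta_M$, the outcome probabilities and posteriors are
\[
\Pr(o\mid b,\theta)=\sum_i b(i)\,\ell_i(\theta,o),
\qquad
\tau(b,\theta,o)(i)=\frac{b(i)\,\ell_i(\theta,o)}{\Pr(o\mid b,\theta)} .
\]
Stopping earns $S(b)=\max_i b(i)$, and a measurement costs $c\ge 0$. For $W:\Delta_M\to\mathbb R$, put
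\[
G(b,\theta;W)=-c+\sum_{o\in O}\Pr(o\mid b,\theta)\,W(\tau(b,\theta,o)),
\]
where outcomes of probability zero contribute nothing. The exact values are given by
\begin{equation}
\label{eq:exact}
V_H^\ast=S,
\qquad
V_t^\ast(b)=\max\Bigl\{S(b),\ \sup_{\theta\in\Theta}G(b,\theta;V_{t+1}^\ast)\Bigr\}
\quad (0\le t<H).
\end{equation}
They lie in $[0,1]$, because $0\le S\le 1$ and $c\ge0$.

\subsection{Measurement library, belief grid, and the projected recursion}

Fix a nonempty finite library $\Theta^h\subset\Theta$, and for each $\theta\in\Theta$ choose a nearest library element $\bar\theta$. Fix also a set $B\subset\Delta_M$ and a projection map $P:\Delta_M\to B$. In computations $B$ is finite, but we never use this. The two discretization radii are
\[
\delta_A=\sup_{\theta\in\Theta}d_\Theta(\theta,\bar\theta),
\qquad
\delta_B=\sup_{b\in\Delta_M}\|b-Pb\|_\infty .
\]
The projected planner maximizes over the library and projects each posterior to $B$. Since $\theta\mapsto\bar\theta$ maps $\Theta$ onto $\Theta^h$, its values on $B$ can be written as
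\begin{equation}
\label{eq:projected}
\hat V_H^h=S,
\qquad
\hat V_t^h(b)=\max\Bigl\{S(b),\ \sup_{\theta\in\Theta}G(b,\bar\theta;\hat V_{t+1}^h\circ P)\Bigr\}
\quad (0\le t<H).
\end{equation}
In this form, \eqref{eq:exact} and \eqref{eq:projected} are suprema over the same set of branches: one for stopping and one for each $\theta\in\Theta$. If corresponding branches differ by at most some amount, then so do the two values.

We write $V_t^h$ for the solution of \eqref{eq:exact} with $\Theta^h$ in place of $\Theta$. Equivalently, it is the solution of \eqref{eq:projected} with $B=\Delta_M$ and $P=\mathrm{id}$.

\section{Positioning Relative to Earlier Error Analyses}
\label{sec:positioning}

Before giving the proof, we indicate where its ingredients come from. Error bounds for discretized dynamic programs go back at least to Bertsekas \cite{Bertsekas} and Whitt \cite{Whitt}. For POMDPs, see Lovejoy \cite{Lovejoy} and Hsu, Lee and Rong \cite{HLR}. A common plan is to establish regularity of a value function first and to propagate errors afterwards. The proof in \cite{JJJJ}, which is the only earlier proof of this particular theorem that we know, follows that plan. It rests on Theorem~5.1, Lemma~5.6, Proposition~5.7, Corollary~5.8, Lemma~5.9 and Theorem~5.10 of that paper.

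We carry out the two tasks simultaneously. Comparing two solutions at two different points is the classical idea of doubling the variables \cite{Kruzkov,CL}. For Markov decision processes, its closest relatives are the bisimulation metrics of Ferns, Panangaden and Precup \cite{FPP}, their extension to matched actions \cite{TPP}, and their extension to pairs of processes \cite{TXY}. Those works bound value differences by a metric built from optimal transport. Here it suffices to pair equal outcomes and to use an affine function of $\|b-b'\|_\infty$. We also split a difference of expectations into a change of weights and a change of values, as is done in \cite[Lemma~5.6]{JJJJ}.

The unnormalized recursion of Section~\ref{sec:explicit} is standard; see \cite[Theorem~IV.1]{Krishnamurthy}. It is also known that POMDP values are Lipschitz without any assumption on the posterior map \cite{HLR,YK}, because they are suprema of bounded linear functions \cite{SS}. None of these ideas is claimed as new. Our contribution is the short proof that they yield in the present setting. No result of the cited papers is assumed below.

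\section{Approximation Error Bounds by a Single Induction}
\label{sec:main}

We first prove the comparison at two beliefs, and then read off the total error bound.

\subsection{Two-Point Comparison}

The hypotheses are those of \cite[Theorem~5.17]{JJJJ}. Condition (R1) is the hypothesis of Theorem~5.10 there, and (R2) is Assumption~5.4 there, imposed on the library only.

\begin{assumption}[Action and belief regularity]
\label{ass:regularity}
There are nonnegative constants $K_0,\dots,K_{H-1}$, $C_P$ and $C_\tau$ such that the following hold for all $b,b'\in\Delta_M$.
\begin{enumerate}
\item[(R1)] For $t<H$ and $\theta,\theta'\in\Theta$,
\[
|G(b,\theta;V_{t+1}^\ast)-G(b,\theta';V_{t+1}^\ast)|\le K_t\,d_\Theta(\theta,\theta').
\]
\item[(R2)] For $\theta\in\Theta^h$ and $o\in O$,
\begin{align*}
|\Pr(o\mid b,\theta)-\Pr(o\mid b',\theta)|&\le C_P\|b-b'\|_\infty,\\
\|\tau(b,\theta,o)-\tau(b',\theta,o)\|_\infty&\le C_\tau\|b-b'\|_\infty .
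\end{align*}
The second inequality is required only when both posteriors exist.
\end{enumerate}
\end{assumption}

\begin{theorem}[Two-point error bound]
\label{thm:two-point}
Let Assumption~\ref{ass:regularity} hold, and let $L_0,\dots,L_H\ge1$ satisfy
\begin{equation}
\label{eq:L}
L_t\ge |O|\,C_P+C_\tau L_{t+1}\qquad(0\le t<H).
\end{equation}
Put $\varepsilon_t=\delta_A\sum_{s=t}^{H-1}K_s+\delta_B\sum_{s=t+1}^{H}L_s$. Then, for $0\le t\le H$, $b\in\Delta_M$ and $b'\in B$,
\begin{equation}
\label{eq:two-point}
|V_t^\ast(b)-\hat V_t^h(b')|\le L_t\|b-b'\|_\infty+\varepsilon_t .
\end{equation}
\end{theorem}

\begin{proof}
We use backward induction on $t$ and compare corresponding branches. Put $r=\|b-b'\|_\infty$. The stopping branches satisfy $|S(b)-S(b')|\le r\le L_tr$, which also settles the case $t=H$.

Let $t<H$ and $\theta\in\Theta$. Let $p_o,\tau_o$ be the outcome probabilities and posteriors of the measurement $\bar\theta$ at $b$, and let $p'_o,\tau'_o$ be those at $b'$. If one of $\tau_o,\tau'_o$ is undefined, set it equal to the other; if both are, set both equal to $b$. Then
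\begin{equation}
\label{eq:identity}
\begin{aligned}
G(b,\theta;V_{t+1}^\ast)-G(b',\bar\theta;\hat V_{t+1}^h\circ P)
={}&\bigl[G(b,\theta;V_{t+1}^\ast)-G(b,\bar\theta;V_{t+1}^\ast)\bigr]\\
&+\sum_o(p_o-p'_o)\,V_{t+1}^\ast(\tau_o)\\
&+\sum_o p'_o\bigl[V_{t+1}^\ast(\tau_o)-\hat V_{t+1}^h(P\tau'_o)\bigr].
\end{aligned}
\end{equation}
In absolute value, the first term is at most $K_t\delta_A$ by (R1). The second is at most $|O|C_Pr$, by (R2) and $0\le V_{t+1}^\ast\le1$. For the third, (R2) gives $\|\tau_o-P\tau'_o\|_\infty\le C_\tau r+\delta_B$, so the induction hypothesis bounds this average by $L_{t+1}(C_\tau r+\delta_B)+\varepsilon_{t+1}$. The three bounds add up to
\[
\bigl(|O|C_P+C_\tau L_{t+1}\bigr)r+\bigl(K_t\delta_A+L_{t+1}\delta_B+\varepsilon_{t+1}\bigr)
\le L_tr+\varepsilon_t .
\qedhere
\]
\end{proof}

\subsection{Total Approximation Error Bound}

The belief constants supplied in \cite[Proposition~5.7 and Corollary~5.8]{JJJJ} are
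\begin{equation}
\label{eq:source-L}
L_H^h=1,
\qquad
L_t^h=\max\bigl\{1,\ |O|\,(C_P+C_\tau L_{t+1}^h)\bigr\}.
\end{equation}
There $C_P$ carries an additional factor $\|V_{t+1}^h\|_\infty$. This factor equals $1$, since $S\le V_{t+1}^h\le1$ and $S=1$ at the vertices of the simplex. The next statement is therefore \cite[Theorem~5.17 and Corollary~5.18]{JJJJ}.

\begin{corollary}[Total error on and off the grid]
\label{cor:total}
Under Assumption~\ref{ass:regularity}, for $0\le t\le H$,
\begin{align}
\sup_{b\in B}|V_t^\ast(b)-\hat V_t^h(b)|
&\le\delta_A\sum_{s=t}^{H-1}K_s+\delta_B\sum_{s=t+1}^{H}L_s^h,
\label{eq:on-grid}\\
\sup_{b\in\Delta_M}|V_t^\ast(b)-\hat V_t^h(Pb)|
&\le\delta_A\sum_{s=t}^{H-1}K_s+\delta_B\sum_{s=t}^{H}L_s^h.
\label{eq:off-grid}
\end{align}
\end{corollary}

\begin{proof}
The numbers \eqref{eq:source-L} are at least $1$ and satisfy \eqref{eq:L}. Take $b'=b$ and $b'=Pb$ in \eqref{eq:two-point}.
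\end{proof}

This completes the proof of the main theorem. The argument also improves the constants, since \eqref{eq:L} multiplies $L_{t+1}$ by $C_\tau$ where \eqref{eq:source-L} multiplies it by $|O|C_\tau$.

\begin{remark}
Lipschitz continuity now comes out as a special case. Take $\Theta=\Theta^h$, $B=\Delta_M$ and $P=\mathrm{id}$. The first term of \eqref{eq:identity} vanishes, so (R1) is not needed, and \eqref{eq:two-point} becomes $|V_t^h(b)-V_t^h(b')|\le L_t\|b-b'\|_\infty$.
\end{remark}

The argument of \cite{JJJJ} remains valid if smaller Lipschitz constants for $V_t^h$ are known from some other source. To show that this generality is retained, we specialize \eqref{eq:identity} to $b=b'$. As the hypothesis now concerns $V_t^h$, we split the error at $V_t^h$, as in \cite{JJJJ}.

\begin{corollary}[Arbitrary Lipschitz constants]
\label{cor:arbitrary}
Assume only (R1). Then \eqref{eq:on-grid} and \eqref{eq:off-grid} hold for any numbers $L_t^h\ge0$ such that each $V_t^h$ is $L_t^h$-Lipschitz with respect to $\|\cdot\|_\infty$.
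\end{corollary}

\begin{proof}
For $b=b'$ we have $p_o=p'_o$ and $\tau_o=\tau'_o$, so \eqref{eq:identity} gives
\begin{equation}
\label{eq:diagonal}
\sup_B|V_t^\ast-\hat V_t^h|\le K_t\delta_A+\|V_{t+1}^\ast-\hat V_{t+1}^h\circ P\|_\infty .
\end{equation}
With $B=\Delta_M$ and $P=\mathrm{id}$, iterating \eqref{eq:diagonal} yields $\|V_t^\ast-V_t^h\|_\infty\le\delta_A\sum_{s=t}^{H-1}K_s$. With the given $B$ and $P$ but $\Theta=\Theta^h$, the action term is absent. Hence $e_t=\sup_B|V_t^h-\hat V_t^h|$ satisfies $e_H=0$ and
\[
e_t\le\|V_{t+1}^h-\hat V_{t+1}^h\circ P\|_\infty\le L_{t+1}^h\delta_B+e_{t+1}.
\]
Thus $e_t\le\delta_B\sum_{s=t+1}^HL_s^h$ and $\|V_t^h-\hat V_t^h\circ P\|_\infty\le\delta_B\sum_{s=t}^HL_s^h$. Add the bound on $\|V_t^\ast-V_t^h\|_\infty$ to each.
\end{proof}

\section{Explicit Constants without Posterior Regularity}
\label{sec:explicit}

We next run the same induction on unnormalized beliefs. This is useful because (R2) can fail when a likelihood vanishes, and because the explicit formula for $K_t$ in \cite[Proposition~5.16]{JJJJ} needs a positive lower bound on outcome probabilities. Both difficulties come from the denominator in Bayes' rule.

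\begin{theorem}[Explicit two-point error bound]
\label{thm:explicit}
Suppose only that $|\ell_i(\theta,o)-\ell_i(\theta',o)|\le L_\ell\,d_\Theta(\theta,\theta')$ for some $L_\ell\ge0$ and all $i,o,\theta,\theta'$. Put
\[
\delta=|O|L_\ell\,\delta_A+M\delta_B,
\qquad
\Lambda_t=1+c(H-t),
\qquad
\gamma_t=\delta\sum_{s=t+1}^H\Lambda_s .
\]
Then, for $0\le t\le H$, $b\in\Delta_M$ and $b'\in B$,
\[
|V_t^\ast(b)-\hat V_t^h(b')|\le\Lambda_t\|b-b'\|_1+\gamma_t .
\]
In particular, with $n=H-t$, the error on the grid is at most $\bigl(n+c\binom n2\bigr)\delta$.
\end{theorem}

\begin{proof}
Extend $S$, $V_t^\ast$, $\hat V_t^h$ and $P$ to the cones over their domains by $f(\lambda b)=\lambda f(b)$ for $\lambda\ge0$. For $z\ge0$ we then have $\|Pz\|_1=\|z\|_1$ and $\|z-Pz\|_1\le M\delta_B\|z\|_1$. We show by backward induction that
\begin{equation}
\label{eq:cone}
|V_t^\ast(x)-\hat V_t^h(y)|\le\Lambda_t\|x-y\|_1+\gamma_t\|y\|_1
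\end{equation}
for all $x\in\mathbb R_{\ge0}^M$ and all $y$ in the cone over $B$. The stopping branches differ by at most $\|x-y\|_1$, which also settles $t=H$.

Let $t<H$ and $\theta\in\Theta$. Put $D_{\theta,o}=\mathrm{diag}(\ell_1(\theta,o),\dots,\ell_M(\theta,o))$, $x_o=D_{\theta,o}x$ and $y_o=P(D_{\bar\theta,o}y)$. By homogeneity, the two branches indexed by $\theta$ are
\[
-c\|x\|_1+\sum_oV_{t+1}^\ast(x_o)
\qquad\text{and}\qquad
-c\|y\|_1+\sum_o\hat V_{t+1}^h(y_o).
\]
The likelihoods sum to $1$ over $o$, so $\sum_o\|D_{\theta,o}z\|_1=\|z\|_1$ for every $z\in\mathbb R^M$, and likewise for $\bar\theta$. Hence $\sum_o\|y_o\|_1=\|y\|_1$. Moreover, the decomposition
\[
x_o-y_o=D_{\theta,o}(x-y)+(D_{\theta,o}-D_{\bar\theta,o})y+(D_{\bar\theta,o}y-y_o)
\]
gives $\sum_o\|x_o-y_o\|_1\le\|x-y\|_1+\delta\|y\|_1$. By the induction hypothesis, the two branches therefore differ by at most
\[
c\|x-y\|_1+\Lambda_{t+1}\bigl(\|x-y\|_1+\delta\|y\|_1\bigr)+\gamma_{t+1}\|y\|_1 ,
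\]
which is the right-hand side of \eqref{eq:cone}.
\end{proof}

A measurement distributes the discrepancy $x-y$ among its outcomes without enlarging it. For this reason $\Lambda_t$ grows only by $c$ per stage. Theorem~\ref{thm:explicit} complements Section~\ref{sec:main}, whose bounds may be smaller when small constants $K_t$ and $L_t^h$ are known.

\section{Working Example: The Trine Ensemble}
\label{sec:trine}

The trine model of \cite[Section~8]{JJJJ} shows how Theorem~\ref{thm:explicit} is used. It has $M=|O|=3$, $\Theta=[0,2\pi/3)$ with the usual distance, and
\[
\ell_i(\theta,o)=\tfrac13\bigl(1+\cos(\phi_i-\theta-\phi_o)\bigr),
\qquad
\phi_i=\tfrac{2\pi}{3}(i-1),
\qquad i,o\in\{1,2,3\}.
\]
At $\theta=\pi/3$, outcome $1$ has likelihoods $(\tfrac12,\tfrac12,0)$. For $0<u\le1$, the beliefs $(u,0,1-u)$ and $(0,u,1-u)$ are at $\|\cdot\|_\infty$-distance $u$, while their posteriors are $(1,0,0)$ and $(0,1,0)$. Thus (R2) fails for every library containing $\pi/3$.

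Theorem~\ref{thm:explicit} nevertheless applies to every library, with $L_\ell=1/3$. For the horizon $H=2$ studied in \cite{JJJJ}, it gives
\[
\sup_{b\in B}|V_0^\ast(b)-\hat V_0^h(b)|\le(2+c)(\delta_A+3\delta_B).
\]

\section{Conclusion}
\label{sec:conclusion}

We proved the total approximation error bound for projected sequential QSD by letting the exact and the projected recursions start from different beliefs. The resulting inequality passes from one stage to the next through the identity \eqref{eq:identity}. The error on the grid, the error at an arbitrary belief, and the Lipschitz continuity of the finite-library values are all special cases of it. On unnormalized beliefs, the same comparison gives an explicit bound that requires only Lipschitz likelihoods.

\end{document}
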